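# The Rates of Convergence Attainable by Robust and Reweighted Generalized Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V(\lambda)$ be the generalized cross-validation (GCV) function for Tikhonov regularization with $n$ noisy data. The robust and strong robust GCV methods multiply $V(\lambda)$ by a weight that does not depend on the data. We find the best rate exponents that can be reached by minimizing any prescribed function of $\lambda$ and $V(\lambda)$ that is nondecreasing in $V(\lambda)$. We assume normal errors, polynomially decaying eigenvalues and a discretization that preserves the low eigenfunctions, as in periodic problems with equally spaced points. For the error in the regularizing norm, Tikhonov regularization can exploit smoothness $\beta\le3$, while GCV exploits only $\beta\le2$. We show that no criterion in the class has the optimal rate for two values of $\beta$ in $[2,3]$, and we determine the exact trade-off. If the chosen parameter is also scale invariant and continuous in the data, it is optimal for at most one $\beta\in(1,3]$, and again we determine the exact trade-off. Both lower bounds are attained by explicit criteria, whose rates dominate those of strong robust GCV with a fixed robustness parameter.

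*Subject Classifications:* 65J20, 65D10, 62G08

## 1 Introduction

Suppose that a function $f_0$ in a Hilbert space $W$ is observed through $y_i=L_if_0+\varepsilon_i$, $i=1,\dots,n$, with bounded linear functionals $L_i$ and random errors $\varepsilon_i$. The Tikhonov regularized solution $f_\lambda$ minimizes

$$n^{-1}\sum_{i=1}^n(L_if-y_i)^2+\lambda\|Pf\|_W^2, \tag{1.1}$$

where $P$ is an orthogonal projection whose null space has finite dimension $m\ge0$. Write $Lf=(L_1f,\dots,L_nf)^T$, $Lf_\lambda=A(\lambda)y$ and $\mu_1(\lambda)=n^{-1}\operatorname{tr}A(\lambda)$. The GCV method [17] minimizes

$$V(\lambda)=\frac{D(\lambda)}{(1-\mu_1(\lambda))^2},\qquad D(\lambda)=n^{-1}\|(I-A(\lambda))y\|^2. \tag{1.2}$$

To protect GCV against undersmoothing, Lukas [10, 11] introduced a family of robust GCV methods. The strong robust method R₁GCV of [11] minimizes $(\gamma+(1-\gamma)\mu_{12}(\lambda))V(\lambda)$, where $\mu_{12}=-d\mu_1/d\lambda$ and $0<\gamma<1$. Two benefits of this weight appear in [11]. For very smooth $f_0$, it moves the target of the criterion to a parameter of the right order for the error in the $W$ norm. It also reshapes the graph of $V$ so that the global minimizer is more clearly defined.

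We ask how far these two benefits can be taken. Can a better weight give the right order for every degree of smoothness? What is lost if the weight makes the minimizer unique for all data? We answer both questions for the class of *GCV-type methods*, which minimize

$$\Phi_n(\lambda,V(\lambda)), \tag{1.3}$$

where $\Phi_n$ is nondecreasing in its second argument and does not otherwise depend on the data.

We work under Conditions C1–C3 of Section 2. These require normal errors, eigenvalues of order $i^{-r}$ with $r>1$, and a discretization that preserves the low eigenfunctions. We use the loss functions $R_\nu$ of [11] with $0\le\nu\le1$, where $\nu=0$ corresponds to prediction and $\nu=1$ to the $W$ norm. On the smoothness space $W_\beta$, the best rate for any choice of $\lambda$ is $n^{-e^*(\beta)}$, where

$$e^*(\beta)=\frac{\beta-\nu}{\beta+1/r},\qquad 1\le\beta\le2+\nu. \tag{1.4}$$

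Earlier results concern particular methods. The discrepancy principle stops improving at $\beta=2$ [4]. Beyond this value, the parameters that are optimal for prediction and for stronger norms separate, which limits GCV in the same way [9, 18]. The asymptotic inefficiencies of robust GCV and modified GCV were found in [12]. Li and Werner [6] need a corresponding restriction for the unbiased risk method, and remark that it seems typical of rules based on residuals. However, such rules are not all limited to $\beta\le2$. Examples are R₁GCV and, for deterministic noise, the modified discrepancy principles in [3]. Lower bounds for a different class, sequential stopping rules, are given in [1], and multiple minima of cross-validation functions are studied in [16]. I know of no earlier lower bound for the class (1.3).

Section 2 contains the framework and preliminary estimates. In Section 3 we show that a GCV-type method is forced to smooth any solution in $W_2$ at least as much as it smooths a large multiple of the first eigenfunction, in the range of parameters that matters.

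In Section 4.1 we deduce that the rate exponents of every GCV-type method lie below one curve of an explicit one-parameter family (Theorem 4.1). Each curve is attained by a criterion of the form $(1+(\lambda-\ell)^2)V(\lambda)$ (Theorem 4.2). A method that is optimal at some $b>2$ can be optimal at another $\beta>1$ only if $\beta\le2/(1+r(b-2))$. For periodic cubic smoothing splines and the $W$ norm, every such method loses at least $80/1053$ in the exponent on some $W_\beta$, and this number is exact. The loss is due to the form (1.3): in the white noise model with known noise level, balancing principles adapt over the whole range with at most a logarithmic loss [7, 13].

In Section 4.2 we treat methods that are scale invariant and continuous in the data. These include the weighted GCV functions that have a unique minimizer for all data. We find their exact trade-off (Theorems 4.3 and 4.4) and show that they are optimal for at most one $\beta>1$, even for the prediction error. Thus the jumps of the GCV estimate cannot be removed by reweighting without destroying its adaptivity. Section 5 compares R₁GCV with both bounds.

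## 2 The regularized solution, loss functions and rates

Assume that $L$ is onto $\mathbb R^n$ and injective on the null space of $P$, and put $N=n-m$. As in [11, Section 2], $A(\lambda)$ has the eigenvalue 1 with multiplicity $m$ and the further eigenvalues

$$a_i(\lambda)=\bar\lambda_i/(\bar\lambda_i+\lambda),\qquad \bar\lambda_1\ge\dots\ge\bar\lambda_N>0.$$

The eigenvectors $\bar\phi_i$ do not depend on $\lambda$ and satisfy $n^{-1}(\bar\phi_i,\bar\phi_j)=\delta_{ij}$. Put $q_i=1-a_i$ and

$$z_i=n^{-1}(y,\bar\phi_i)=\theta_i+\xi_i,\qquad \theta_i=n^{-1}(Lf_0,\bar\phi_i).$$

Let $\|x\|_\nu^2=\sum_i\bar\lambda_i^{-\nu}n^{-2}(x,\bar\phi_i)^2$ and $R_\nu(\lambda)=\|Lf_\lambda-Lf_0\|_\nu^2$. Then

$$D(\lambda)=\sum_iq_i^2z_i^2,\qquad R_\nu(\lambda)=\sum_i\bar\lambda_i^{-\nu}(a_i\xi_i-q_i\theta_i)^2. \tag{2.1}$$

The functions $V$ and $R_\nu$ extend continuously to $[0,\infty]$.

We fix $\nu\in[0,1]$. The letters $c$ and $C$ denote positive constants independent of $n$ and $\lambda$, and $x\approx x'$ means $cx'\le x\le Cx'$. "With high probability" means with probability tending to 1. The following conditions are assumed throughout.

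**Condition C1.** The errors are independent $N(0,\sigma^2)$ variables, with $\sigma>0$ fixed. Hence the $\xi_i$ are independent $N(0,\sigma^2/n)$ variables.

**Condition C2.** For some $r>1$, we have $c_1i^{-r}\le\bar\lambda_i\le c_2i^{-r}$ for all $n$ and $i\le N$.

**Condition C3.** There are continuously nested Hilbert spaces $W_\beta$, $1\le\beta\le3$, decreasing from $W_1=W$, such that $\|Lf\|_\beta\le C\|f\|_{W_\beta}$. There are functions $\psi_i\in W_3$, independent of $n$, with $\|\psi_i\|_{W_\beta}^2\le Ci^{r\beta}$ and $L\psi_i=\bar\phi_i$ for $i\le N/2$.

For an example, let $W$ be the periodic Sobolev space of integer order $s\geq1$, with $\|Pf\|_W^2=\int_0^1(f^{(s)})^2$. Let $L_if=Kf(i/n)$, where $K$ preserves constants and multiplies the Fourier coefficient of frequency $j\ne0$ by $|2\pi j|^{-u}$, $u\ge0$. The case $u=0$ is spline smoothing, and $u=2$ corresponds to estimating a second derivative.

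With $r=2(s+u)$, the eigenvectors are the sampled sines and cosines. The eigenvalue at frequency $j\le n/2$ is $\sum_l|2\pi(j+ln)|^{-r}$, which decreases in $j$ and is of order $j^{-r}$. Take the $K\psi_i$ to be the normalized sines and cosines, and $W_\beta$ to be the periodic Sobolev space of order $r\beta/2-u$. The bound on $\|Lf\|_\beta$ follows from the Cauchy–Schwarz inequality over the frequencies $j+ln$. So C2 and C3 hold. Periodic cubic smoothing splines have $r=4$.

A *method* is a sequence of measurable choices $\hat\lambda=\hat\lambda_n(y)\in[0,\infty]$. Its *rate exponent* is

$$e(\beta)=\sup\{e:\ R_\nu(\hat\lambda)=O_P(n^{-e})\text{ for every fixed }f_0\in W_\beta\},\qquad1\le\beta\le2+\nu.$$

This function is nondecreasing. No uniformity in $f_0$ is required, so our lower bounds on the error concern fixed solutions. We call a method *optimal at* $\beta$ if $e(\beta)=e^*(\beta)$.

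Define

$$\ell_\beta=n^{-1/(\beta+1/r)},\qquad d(\lambda)=\min\{\lambda^{-1/r},N\},\qquad B_\nu(\lambda)=\sum_i\bar\lambda_i^{-\nu}q_i^2\theta_i^2,$$

and note that $n^{-1}\ell_\beta^{-1/r}=\ell_\beta^\beta$. Let $f_0$ lie in a bounded subset of $W_\beta$, where $1\le\beta\le2+\nu$. The bound $q_i\le\min\{1,\lambda/\bar\lambda_i\}$ and Hölder's inequality give

$$B_\nu(\lambda)\le C\lambda^{\beta-\nu},\qquad B_0(\lambda)\le C\lambda^{\min\{\beta,2\}},\qquad B_\nu(\lambda)\le CB_0(\lambda)^{1-\nu/\beta}. \tag{2.2}$$

By C2, $\sum a_i\le Cd(\lambda)$, and hence $\sum\bar\lambda_i^{-\nu}a_i^2\le\lambda^{-\nu}\sum a_i\le C\lambda^{-\nu-1/r}$. Since each $a_i$ decreases in $\lambda$, for any nonrandom $\ell=\ell(n)>0$ we obtain

$$\ell/\hat\lambda=O_P(1)\quad\Longrightarrow\quad R_\nu(\hat\lambda)\le2B_\nu(\hat\lambda)+O_P(n^{-1}\ell^{-\nu-1/r}). \tag{2.3}$$

In particular, the a priori choice $\ell_\beta$ gives the rate (1.4).

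If $\lambda$ is nonrandom with $n^{-1}\le\lambda\to0$, then $B_0(\lambda)\to0$ and $d(\lambda)/n\to0$. Therefore

$$\sum_iq_i^2z_i^2\to\sigma^2\quad\text{and}\quad\sum_iq_i^3z_i^2\to\sigma^2\quad\text{in probability}. \tag{2.4}$$

We also need the following bound, which is uniform in the nonrandom numbers $u_i$:

$$\max_{0\le k\le N}\Big\{2\Big|\sum_{i\le k}u_i\xi_i\Big|-\frac12\sum_{i\le k}u_i^2\Big\}=O_P(n^{-1}). \tag{2.5}$$

It follows from the maximal inequality for the martingales $\exp\{\frac n{4\sigma^2}\sum_{i\le k}(\pm2u_i\xi_i-\frac12u_i^2)\}$, which have mean 1. The same bound holds for sums over $i>k$.

The next lemma is an estimate of the kind established in [5, 8]. We include a short proof of the form we need.

**Lemma 2.1** *Let $f_0$ lie in a bounded subset of $W$, and put $G(\lambda)=B_0(\lambda)+d(\lambda)/n$. There are random variables $S=\sigma^2+o_P(1)$ and $X=O_P(1)$ such that*

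$$cG(\lambda)-X/n\le V(\lambda)-S\le CG(\lambda)+X/n\qquad\text{for all }\lambda\in[0,\infty].$$

*Proof.* By continuity we may take $0<\lambda<\infty$. Let $\bar q=N^{-1}\sum q_i$, $w_i=q_i/\bar q$ and $d=d(\lambda)$. Then $V=(n/N)^2\sum w_i^2z_i^2$, and we take $S=(n/N)^2\sum\xi_i^2$.

The $w_i$ are nondecreasing in $i$ and have average 1. Since $q_i\ge cq_N$ for $i\ge N/2$, we have $w_N\le C$. Also

$$0\le w_N-w_i=w_N(1-q_i/q_N)\le Ca_i. \tag{2.6}$$

First consider the terms that contain $\theta$. Summation by parts and the tail version of (2.5) give

$$2\Big|\sum w_i^2\theta_i\xi_i\Big|\le\frac12\sum w_i^2\theta_i^2+O_P(n^{-1}),$$

uniformly in $\lambda$. Clearly $\sum w_i^2\theta_i^2\ge B_0$. If $\bar q\ge1/2$, this sum is at most $4B_0$. If $\bar q<1/2$, then $d\ge cN$, and the sum is at most $C\sum\theta_i^2\le Cd/n$.

Next write $\xi_i^2=(\sigma^2/n)(1+\eta_i)$, so that

$$\sum(w_i^2-1)\xi_i^2=\frac{\sigma^2}n\Big\{\sum(w_i-1)^2+\sum(w_i^2-1)\eta_i\Big\}.$$

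By (2.6), $\sum(w_i-1)^2\le\sum(w_i-w_N)^2\le Cd$. Moreover,

$$w_i\le Cq_i/q_N\le C(\lambda+\bar\lambda_N)/\bar\lambda_i\le C(i/d)^r.$$

Hence $w_i\le1/2$ for $i\le cd$, and $\sum(w_i-1)^2\ge cd-1$.

Finally, $Y=\max_jj^{-2/3}|\sum_{i\le j}\eta_i|$ is $O_P(1)$ by the law of the iterated logarithm. The numbers $v_i=w_N^2-w_i^2\le Ca_i$ decrease to $v_N=0$. Summation by parts and Hölder's inequality give

$$\Big|\sum v_i\eta_i\Big|\le Y\sum_{j<N}(v_j-v_{j+1})j^{2/3}\le Yv_1^{1/3}\Big(\sum v_i\Big)^{2/3}\le CYd^{2/3}.$$

Averaging (2.6) gives $0\le w_N^2-1\le Cd/N$, so $(w_N^2-1)|\sum\eta_i|\le CYd^{2/3}$ as well. For any $\delta>0$ we have $CYd^{2/3}\le\delta d+C_\delta Y^3$. Taking $\delta$ small proves the lemma. □

For $\beta\le2$, comparing $V(\hat\lambda)$ with $V(\ell_\beta)$ shows that the GCV estimate satisfies $G(\hat\lambda)=O_P(\ell_\beta^\beta)$. With (2.2) and (2.3), this recovers the known fact that GCV has the rate (1.4) for all $\beta\le2$.

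Let $\mathcal F$ be the set of finite linear combinations of the $\psi_i$. For $F\in\mathcal F$ and $0<s<1/\beta$, define the test solutions

$$f^{(n)}=F+\frac{n^{-s\beta/2}}{\log n}\,\psi_k,\qquad k=\lceil n^{s/r}\rceil. \tag{2.7}$$

By C3, they converge to $F$ in $W_\beta$.

**Lemma 2.2** *For any method and any $\beta,b\in[1,2+\nu]$, the following hold.*

*(a) $e(\beta)\le e^*(\beta)$.*

*(b) If $e(2+\nu)=e^*(b)$ and $1/(b+1/r)<t<1$, then for each $f_0\in\mathcal F$ we have $\hat\lambda>n^{-t}$ with high probability.*

*(c) Let $0<s<1/\beta$. Suppose that, for each $F\in\mathcal F$, we have $\hat\lambda\ge n^{-s}$ with high probability under the solutions (2.7). Then $e(\beta)\le s(\beta-\nu)$.*

*Proof.* Let $0<t<1$, and let the solution belong to $\mathcal F$ or have the form (2.7). Consider the indices with $n^{t/r}<i\le2n^{t/r}$. For large $n$, all but at most one have $\theta_i=0$. They also satisfy $\bar\lambda_i\approx n^{-t}$, and $a_i(\lambda)\ge c$ for $\lambda\le n^{-t}$. By (2.1) and the law of large numbers, with high probability

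$$R_\nu(\lambda)\ge cn^{-1+t(\nu+1/r)}\qquad\text{for all }\lambda\le n^{-t}. \tag{2.8}$$

In (b) we have $1-t(\nu+1/r)<e^*(b)$, so (b) follows.

For the solutions (2.7), we have $\xi_k=o_P(\theta_k)$, and $q_k(\lambda)\ge c$ for $\lambda\ge n^{-s}$. The $k$th term of (2.1) shows that, with high probability,

$$R_\nu(\lambda)\ge cn^{-s(\beta-\nu)}/\log^2n\qquad\text{for all }\lambda\ge n^{-s}. \tag{2.9}$$

To prove (c), fix $e>s(\beta-\nu)$ and let $\mathcal H$ be the closure of $\mathcal F$ in $W_\beta$. Let $U_j$ be the set of $f_0\in\mathcal H$ such that

$$\Pr\nolimits_{f_0}(R_\nu(\hat\lambda)>n^{-e})>1/2\quad\text{for some }n\ge j.$$

For fixed $n$, this probability is lower semicontinuous in $f_0$, by Fatou's lemma applied to its integral against the normal density. So $U_j$ is open. It is dense by (2.9) and the hypothesis, since $f^{(n)}\to F$. By Baire's theorem, some $f_0$ belongs to every $U_j$. Hence $e(\beta)\le e$, which proves (c).

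For (a), take $s=t=1/(\beta+1/r)$. Then (2.8) shows that the bound (2.9) holds for every $\lambda$, so the same argument applies with no hypothesis on $\hat\lambda$. □

## 3 GCV-type methods

A method is of *GCV type* if $\hat\lambda$ is the largest minimizer over $[0,\infty]$ of $\Phi_n(\lambda,V(\lambda))$, where $\Phi_n$ is a nonrandom extended real function that is nondecreasing in its second argument. We assume that this largest minimizer exists and is measurable. The function $\Phi_n$ may depend on $n$, $\sigma$ and the eigenvalues in any way.

The class contains all weighted criteria $\omega_n(\lambda)V(\lambda)$. Among them are the robust methods of [10, 11] with any nonrandom sequence $\gamma_n$, and the modified GCV method [2]. The value $+\infty$ allows a restriction to an interval or a grid. The class also contains the unbiased risk criterion $D(\lambda)+2\sigma^2\mu_1(\lambda)$. Discrepancy principles are obtained by letting the criterion equal $-\lambda$ when $D(\lambda)$ is at most a threshold $T_n(\lambda)$, and $+\infty$ otherwise.

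The choice made by a GCV-type method depends only on the squares $z_i^2$. We call it *scale invariant* if $\hat\lambda(cz)=\hat\lambda(z)$ for all $c>0$. We call it *continuous* if, for each $n$, it is a continuous map from $\mathbb R^N\setminus\{0\}$ to $[0,\infty]$.

Every weighted criterion is scale invariant. Suppose that $\omega_n$ is positive and lower semicontinuous, and that $\omega_nV$ has a unique global minimizer for each $z\ne0$. Then the method is also continuous. Indeed, along a sequence of data converging to $z\neq0$, the functions $\log V$ converge uniformly on $[0,\infty]$, so every limit point of their minimizers is the minimizer for $z$.

The following lemma compares two data vectors. Part (a) is a single crossing argument of the kind used in [14].

**Lemma 3.1** *Let $z$ and $\tilde z$ be nonzero data vectors with residual functions $D$ and $\tilde D$. Suppose that a GCV-type method has $\hat\lambda(z)>\ell$, where $0<\ell<\infty$. Then $\hat\lambda(\tilde z)>\ell$ in each of the following cases.*

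*(a) $\tilde D\ge D$ on $(0,\ell]$ and $\tilde D\le D$ on $[\ell,\infty]$.*

*(b) The method is continuous and scale invariant, and $\tilde D(\lambda)/\tilde D(\ell)\le D(\lambda)/D(\ell)$ on $[\ell,\infty]$.*

*Proof.* An inequality between $\tilde D$ and $D$ gives the same inequality between $\tilde V$ and $V$, and this extends to $\lambda=0$ by continuity. Let $\lambda_0=\hat\lambda(z)$. In case (a), every $\lambda\le\ell$ satisfies

$$\Phi_n(\lambda_0,\tilde V(\lambda_0))\le\Phi_n(\lambda_0,V(\lambda_0))\le\Phi_n(\lambda,V(\lambda))\le\Phi_n(\lambda,\tilde V(\lambda)). \tag{3.1}$$

So no such $\lambda$ is the largest minimizer for $\tilde z$.

In case (b), rescale $\tilde z$ so that $\tilde D(\ell)=D(\ell)$. Put $z_i(u)=((1-u)z_i^2+u\tilde z_i^2)^{1/2}$ for $0\le u\le1$. The residual function of $z(u)$ equals $D$ at $\ell$ and is at most $D$ at $\lambda_0$. Thus (3.1) holds for $z(u)$ with $\lambda=\ell$, and so $\hat\lambda(z(u))\ne\ell$ for every $u$. Since $\hat\lambda(z(0))>\ell$, continuity gives $\hat\lambda(z(1))>\ell$. □

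To apply the lemma we use the identity

$$q_i(\lambda)^2=q_i(\ell)^2\,(1-\tau a_i(\ell))^{-2},\qquad\tau=1-\ell/\lambda. \tag{3.2}$$

**Theorem 3.1** *Let $\ell=n^{-t}$ with $1/4<t<1/2$. Let $f^{(n)}$ be any bounded sequence in $W$ with $B_0(\ell)\le M\ell^2$, where $M>0$ is fixed, and put $g=4c_2\sqrt M\,\psi_1$. Then, uniformly over all GCV-type methods,*

$$\Pr\nolimits_{f^{(n)}}(\hat\lambda>\ell)\ge\Pr\nolimits_g(\hat\lambda>\ell)-o(1).$$

*Proof.* Let $\theta_i$ be the coefficients of $f^{(n)}$, and let $J=\{i:N/2<i\le N\}$. By C2 and C3, $n\sum_J\theta_i^2\le Cn^{1-r}\to0$. Setting $\theta_i=0$ on $J$ therefore changes the law of the data by $o(1)$ in total variation, and we do so.

We construct data for the two solutions whose residual functions cross at $\ell$. Put $\alpha=4c_2\sqrt M$ and $q_i=q_i(\ell)$. The data for $g$ are $z_1=\alpha+\xi_1$ and $z_i=\xi_i$ for $i>1$. Define

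$$\tilde z_i=\theta_i+\xi_i\quad(i\notin J),\qquad \tilde z_i=\rho\,\xi_i\quad(i\in J),$$

where $\rho\ge1$ will be chosen below. Let $H_k=\sum_{i\le k}q_i^2(z_i^2-\tilde z_i^2)$. For $1\le k\le N/2$,

$$H_k=q_1^2(\alpha^2+2\alpha\xi_1)-\sum_{i\le k}q_i^2(\theta_i^2+2\theta_i\xi_i).$$

For large $n$ we have $4M\ell^2\le q_1^2\alpha^2\le C\ell^2$. By (2.5) with $u_i=q_i^2\theta_i$, the last sum lies between $-O_P(n^{-1})$ and $\frac32M\ell^2+O_P(n^{-1})$, uniformly in $k$. Since $n\ell^2\to\infty$, the event

$$E=\{0\le H_k\le C\ell^2\text{ for all }k\le N/2\}$$

has high probability. It depends only on the $\xi_i$ with $i\notin J$.

Put $H=H_{\lfloor N/2\rfloor}$. Take $\rho^2=1+H/\sum_Jq_i^2\xi_i^2$ on $E$, and $\rho=1$ otherwise. On $E$, the $H_k$ decrease from $H$ to $H_N=0$ as $k$ runs through $J$, so all the $H_k$ are nonnegative. By (3.2) and summation by parts,

$$D(\lambda)-\tilde D(\lambda)=\sum_{k<N}H_k\big\{(1-\tau a_k(\ell))^{-2}-(1-\tau a_{k+1}(\ell))^{-2}\big\}.$$

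Since $a_k\ge a_{k+1}$, this is nonpositive for $\lambda\le\ell$ and nonnegative for $\lambda\ge\ell$. By Lemma 3.1(a), on $E$ the inequality $\hat\lambda(z)>\ell$ implies $\hat\lambda(\tilde z)>\ell$.

It remains to show that the factor $\rho$ has a negligible effect on the law of $\tilde z$. Condition on the $\xi_i$ with $i\notin J$ and on the direction of the vector $(\xi_i)_{i\in J}$. Then $U=n\sigma^{-2}\sum_J\xi_i^2$ has the $\chi^2$ distribution with $|J|$ degrees of freedom. On $E$, multiplication by $\rho$ replaces $U$ by $U+\Delta$, where

$$\Delta=\frac{nH}{\sigma^2}\,\frac{\sum_J\xi_i^2}{\sum_Jq_i^2\xi_i^2}.$$

This shift is determined by the conditioning variables. It is at most $Cn\ell^2$, because $q_i\ge1/2$ on $J$ for large $n$.

A shift by $\Delta$ changes a unimodal density by at most $\Delta$ times its maximum, in total variation. The maximum of the density of $U$ is $O(n^{-1/2})$. So the change is $O(n^{1/2}\ell^2)$, which tends to 0 because $t>1/4$. □

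By (2.2), Theorem 3.1 applies to every fixed $f_0\in W_2$. For $\nu>0$, a rough member of $W_2$ needs a much smaller parameter than a multiple of $\psi_1$ does. The theorem shows that a GCV-type method cannot provide both.

## 4 Asymptotic limits of GCV-type methods

### 4.1 General methods

For $2\le b\le2+\nu$, define

$$e_b(\beta)=\begin{cases}(\beta-\nu)\min\left\{\dfrac1{\beta+1/r},\ \dfrac2{\beta(b+1/r)}\right\},&1\le\beta\le2,\\[3mm] \dfrac{\min\{\beta,b\}-\nu}{b+1/r},&2\le\beta\le2+\nu.\end{cases} \tag{4.1}$$

**Theorem 4.1** *Under C1–C3, for every GCV-type method there is $b\in[2,2+\nu]$ such that $e(\beta)\le e_b(\beta)$ for all $\beta\in[1,2+\nu]$.*

*Proof.* If $e(2+\nu)\le e^*(2)$, then Lemma 2.2(a) and monotonicity give $e\le e_2$. Otherwise, by Lemma 2.2(a), there is $b\in(2,2+\nu]$ with $e(2+\nu)=e^*(b)$. The required bound for $\beta\ge b$ follows by monotonicity.

Let $\beta<b$. Choose $t$ with $1/(b+1/r)<t<1/b$, and note that $1/4<t<1/2$. Put

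$$\ell=n^{-t},\qquad s=t\max\{1,2/\beta\}.$$

Then $t\le s<1/\beta$ and $s\beta\ge2t$. For any $F\in\mathcal F$, the solutions (2.7) therefore satisfy

$$B_0(\ell)\le C\ell^2+n^{-s\beta}\le M\ell^2$$

for large $n$, with $M$ depending on $F$.

The function $g$ of Theorem 3.1 belongs to $\mathcal F$, so Lemma 2.2(b) gives $\Pr_g(\hat\lambda>\ell)\to1$. By Theorem 3.1, $\hat\lambda>\ell\ge n^{-s}$ with high probability under (2.7). Lemma 2.2(c) now gives $e(\beta)\le s(\beta-\nu)$. Let $t$ decrease to $1/(b+1/r)$, and combine the resulting bound with Lemma 2.2(a). □

The next result shows that every curve (4.1) is attained, without knowledge of $\sigma$ and without a logarithmic loss.

**Theorem 4.2** *Assume C1–C3 and let $2\le b\le2+\nu$. Let $\hat\lambda$ be the largest minimizer of*

$$\big(1+(\lambda-\ell_b)^2\big)V(\lambda),\qquad0\le\lambda\le\ell_b. \tag{4.2}$$

*Then $R_\nu(\hat\lambda)=O_P(n^{-e_b(\beta)})$ for every $\beta\in[1,2+\nu]$ and every $f_0\in W_\beta$.*

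*Proof.* First let $\beta\le2$, so that $\ell_\beta\le\ell_b$ and $G(\ell_\beta)\le C\ell_\beta^\beta$. Since $V(\hat\lambda)\le(1+\ell_b^2)V(\ell_\beta)$, Lemma 2.1 gives

$$B_0(\hat\lambda)=O_P(\ell_b^2+\ell_\beta^\beta).$$

The weight in (4.2) is decreasing, so $\hat\lambda<\ell_\beta$ implies $V(\hat\lambda)\le V(\ell_\beta)$. Lemma 2.1 then gives $d(\hat\lambda)=O_P(\ell_\beta^{-1/r})$. As $\ell_\beta^{-1/r}=o(N)$, it follows that $\ell_\beta/\hat\lambda=O_P(1)$. By (2.2) and (2.3),

$$R_\nu(\hat\lambda)=O_P\big((\ell_b^2+\ell_\beta^\beta)^{1-\nu/\beta}\big)=O_P(n^{-e_b(\beta)}).$$

Now let $\beta>2$. If $b=2$, the result follows from the case $\beta=2$. Suppose $b>2$, and fix $\eta\in(0,1)$. Then $G(\eta\ell_b)\le C\eta^2\ell_b^2+o(\ell_b^2)$, with $C$ independent of $\eta$. By Lemma 2.1, the value of (4.2) at $\eta\ell_b$ is at most

$$S+\ell_b^2\{\sigma^2(1-\eta)^2+C\eta^2+o_P(1)\},$$

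while its minimum over $[0,\eta\ell_b/2]$ is at least

$$S+\ell_b^2\{\sigma^2(1-\eta/2)^2+o_P(1)\}.$$

For small $\eta$, the first quantity is the smaller with high probability. Then $\eta\ell_b/2\le\hat\lambda\le\ell_b$, and (2.2) and (2.3) give $R_\nu(\hat\lambda)=O_P(\ell_b^{\beta-\nu}+\ell_b^{b-\nu})$. □

**Corollary 4.1** *Assume C1–C3.*

*(a) A GCV-type method that is optimal at every point of a set $I\subset(1,2+\nu]$ exists if and only if, for some $b\in[2,2+\nu]$,*

$$I\subset\{b\}\cup\Big(1,\ \frac2{1+r(b-2)}\Big].$$

*The interval is empty when $b\ge2+1/r$.*

*(b) The minimum over GCV-type methods of $\sup_\beta\{e^*(\beta)-e(\beta)\}$ is*

$$\frac{\nu(2-\nu)(\nu+1/r)}{(2+1/r)^2(2+\nu+1/r)}.$$

*Proof.* By Theorems 4.1 and 4.2, it is enough to consider the curves $e_b$. Solving $e_b(\beta)=e^*(\beta)$ gives (a).

For (b), put $t=1/(b+1/r)$. On $[1,2]$, the difference $e^*-e_b$ equals

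$$(1-\nu/\beta)\max\{0,\ \beta/(\beta+1/r)-2t\},$$

which is nondecreasing. On $[2,b]$ its derivative is $(\nu+1/r)(\beta+1/r)^{-2}-t$. This is negative because $(\nu+1/r)(2+\nu+1/r)<(2+1/r)^2$. On $[b,2+\nu]$ the difference increases. Its maximum is therefore taken at $2$ or at $2+\nu$, where the values are

$$(2-\nu)\Big(\frac1{2+1/r}-t\Big)\qquad\text{and}\qquad(\nu+1/r)\Big(t-\frac1{2+\nu+1/r}\Big).$$

The larger of the two is least when they are equal, and this gives the stated value. □

### 4.2 Continuous methods

Lemma 3.1(b) needs a comparison on only one side of $\ell$. This leads to a stronger restriction, which applies to the prediction error too. For $1\le b\le2+\nu$, put $b'=\min\{b,2\}$ and

$$\tilde e_b(\beta)=\frac{\min\{\beta,b\}-\nu}{b+1/r}\,\max\Big\{1,\frac{b'+1}{\beta+1}\Big\}. \tag{4.3}$$

Since $r>1$, the function $(x+1)/(x+1/r)$ is strictly decreasing. Hence

$$\frac1{b+1/r}<\frac{b'+1}{(\beta+1)(b+1/r)}<\frac1{\beta+1/r}\qquad\text{for }\beta<b'. \tag{4.4}$$

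It follows that, for $\beta>1$, the equality $\tilde e_b(\beta)=e^*(\beta)$ holds only at $\beta=b$.

**Theorem 4.3** *Under C1–C3, for every continuous and scale invariant GCV-type method there is $b\in[1,2+\nu]$ such that $e(\beta)\le\tilde e_b(\beta)$ for all $\beta\in[1,2+\nu]$. In particular, the method is optimal for at most one $\beta\in(1,2+\nu]$.*

*Proof.* If $e(2+\nu)\le e^*(1)$, take $b=1$. Otherwise define $b\in(1,2+\nu]$ by $e(2+\nu)=e^*(b)$. The bound for $\beta\ge b$ follows by monotonicity, and the bound for $2\le\beta<b$ was obtained in the proof of Theorem 4.1. It remains to treat $1\le\beta<b'$.

For $t>1/(b+1/r)$, put

$$p=\min\{3t,\ 1+t(1-1/r)\},\qquad s=\frac p{\beta+1},\qquad\ell=n^{-t},\qquad h=n^{-s}.$$

As $t$ decreases to $1/(b+1/r)$, the number $p$ tends to $(b'+1)/(b+1/r)$. By (4.4), we may take $t$ so close to this limit that $t<s<1/(\beta+1/r)$. Then also $s<p<2-1/r<r$. We will show that $\hat\lambda>h$ with high probability under the solutions (2.7). Lemma 2.2(c) then gives the result on passing to the limit in $t$.

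Write $F=\sum_{i\le k_0}F_i\psi_i$ with $k_0\ge1$, and put

$$g=\Big(1+4\max_i|F_i|\Big)\sum_{i\le k_0}\psi_i.$$

Let $z$ and $\tilde z$ be the data for $g$ and $f^{(n)}$, respectively, with the same errors. By Lemma 2.2(b), with high probability

$$\hat\lambda(z)>\ell\qquad\text{and}\qquad z_i^2\ge8\tilde z_i^2\quad(i\le k_0). \tag{4.5}$$

We pass from $z$ to $\tilde z$ through an artificial data vector $z^\circ$, with residual function $D^\circ$.

*Step 1: from $z$ to $z^\circ$.* Write $z_i^2=u_i+v_i$, where $u_i=z_i^2/2$ for $i\le k_0$ and $u_i=0$ otherwise. Define

$$Q=\sum_iq_i(\ell)^2v_i,\qquad\bar a=Q^{-1}\sum_iq_i(\ell)^2a_i(\ell)v_i.$$

By (2.4), $Q\to\sigma^2$ in probability. The term $i=1$ and the terms with $\ell^{-1/r}<i\le2\ell^{-1/r}$ show that, with high probability,

$$\ell\bar a\ge c(\ell^3+n^{-1}\ell^{1-1/r})\ge c_0n^{-p}$$

for some constant $c_0>0$.

Since $p<r$, Condition C2 provides, for large $n$, an index $j$ with $k_0<j\le N$ and $cn^{-p}\le\bar\lambda_j\le c_0n^{-p}$. Thus $a_j(\ell)\le\bar\lambda_j/\ell\le\bar a$ with high probability. Define $z^\circ$ by

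$$(z_j^\circ)^2=Q/q_j(\ell)^2,\qquad(z_i^\circ)^2=u_i\quad(i\ne j).$$

Then $D^\circ(\ell)=D(\ell)$. For $0\le\tau\le1$, Jensen's inequality gives

$$\sum_iq_i(\ell)^2v_i(1-\tau a_i(\ell))^{-2}\ge Q(1-\tau\bar a)^{-2}\ge Q(1-\tau a_j(\ell))^{-2}.$$

By (3.2), $D^\circ\le D$ on $[\ell,\infty]$. Lemma 3.1(b) shows that $\hat\lambda(z^\circ)>\ell>h$ with high probability.

*Step 2: from $z^\circ$ to $\tilde z$.* We apply Lemma 3.1(b) at $h$. By (2.4), $\tilde D(h)\to\sigma^2$ in probability. The same is true of $D^\circ(h)$, because $\bar\lambda_j/h\to0$. It is therefore enough to prove that, with high probability,

$$\tilde D(\lambda)-\tilde D(h)\le\tfrac12\{D^\circ(\lambda)-D^\circ(h)\}\qquad\text{for all }\lambda\ge h. \tag{4.6}$$

For the terms with $i\le k_0$, this follows from (4.5).

Put $\tau=1-h/\lambda\in[0,1]$. By (3.2), the $j$th term of $D^\circ(\lambda)-D^\circ(h)$ is at least

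$$2\tau a_j(h)q_j(h)^2(z_j^\circ)^2\ge c\tau n^{s-p}=c\tau h^\beta$$

with high probability. The terms of $\tilde D(\lambda)-\tilde D(h)$ with $i>k_0$ are convex in $\tau$ and vanish at $\tau=0$. Their sum is therefore at most

$$\tau\sum_{i>k_0}(1-q_i(h)^2)\tilde z_i^2\le2\tau\sum_{i>k_0}a_i(h)\tilde z_i^2.$$

The last sum does not depend on $\lambda$, and its mean is at most $h^\beta/\log^2n+Cn^{-1}h^{-1/r}$. This is $o(h^\beta)$ because $s<1/(\beta+1/r)$. Hence (4.6) holds with high probability, and so does $\hat\lambda(\tilde z)>h$. □

The use of Jensen's inequality in Step 1 reflects the concavity of $D^{-1/2}$ as a function of $1/\lambda$, which goes back to Reinsch [15]. The same concavity suggests multiplying $D^{1/2}$ by a linear function of $1/\lambda$. This attains the bound.

**Theorem 4.4** *Assume C1–C3 and let $1\le b\le2+\nu$. Choose $\kappa\in[\ell_b^{b'+1},2\ell_b^{b'+1}]$ different from every $\bar\lambda_i$. For every $z\ne0$, the function*

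$$\Psi(\lambda)=(1+\kappa/\lambda)^2D(\lambda),\qquad0\le\lambda\le\ell_b, \tag{4.7}$$

*has exactly one local minimizer $\hat\lambda$. This defines a continuous and scale invariant GCV-type method, and $R_\nu(\hat\lambda)=O_P(n^{-\tilde e_b(\beta)})$ for every $\beta\in[1,2+\nu]$ and every $f_0\in W_\beta$.*

*Proof.* We have $\Psi=\omega V$, where $\omega=(1+\kappa/\lambda)^2(1-\mu_1)^2$ extends to a positive continuous function on $[0,\ell_b]$. Also $\Psi=\sum z_i^2(\lambda+\kappa)^2/(\lambda+\bar\lambda_i)^2$, so

$$\tfrac12(\lambda+\kappa)^2\Psi'(\lambda)=\sum_iz_i^2(\bar\lambda_i-\kappa)\Big(\frac{\lambda+\kappa}{\lambda+\bar\lambda_i}\Big)^3.$$

Each nonzero term is strictly increasing in $\lambda$, whichever sign $\bar\lambda_i-\kappa$ has. Thus $\Psi'$ changes sign at most once, from negative to positive. This proves uniqueness, and continuity follows as in Section 3.

For $\lambda>0$, the sign of $\Psi'(\lambda)$ is that of

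$$\lambda\sum_iq_i^2a_iz_i^2-\kappa\sum_iq_i^3z_i^2. \tag{4.8}$$

Put $h=\ell_b^{\max\{1,(b'+1)/(\beta+1)\}}$. Then

$$h^{\min\{\beta,2\}+1}\le\kappa\qquad\text{and}\qquad n^{-1}h^{1-1/r}\le\ell_b^{b+1}\le\kappa.$$

Take $\lambda=\eta h$ with $\eta\in(0,1)$ fixed. The first term of (4.8) has mean at most $C\lambda G(\lambda)\le C\eta^{1-1/r}\kappa$. By (2.4), the term subtracted is $\kappa(\sigma^2+o_P(1))$. Markov's inequality gives

$$\Pr(\hat\lambda\le\eta h)\le C\eta^{1-1/r}+o(1),$$

so $h/\hat\lambda=O_P(1)$.

If $\beta\ge b'$, then $h=\ell_b$ and $\hat\lambda\le\ell_b$. By (2.2) and (2.3), $R_\nu(\hat\lambda)=O_P(\ell_b^{\beta-\nu}+\ell_b^{b-\nu})$, as required.

If $\beta<b'$, then $\kappa/h\le2h^\beta$, and (4.4) gives $n^{-1}h^{-1/r}\le h^\beta$. When $\hat\lambda\le h$, we have $B_0(\hat\lambda)\le Ch^\beta$. When $\hat\lambda>h$, we have $\omega(\hat\lambda)\ge(1-\mu_1(h))^2$, and so

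$$V(\hat\lambda)\le(1+\kappa/h)^2V(h)\le S+O_P(h^\beta).$$

Lemma 2.1 therefore gives $B_0(\hat\lambda)=O_P(h^\beta)$ in this case too. By (2.2) and (2.3), $R_\nu(\hat\lambda)=O_P(h^{\beta-\nu})=O_P(n^{-\tilde e_b(\beta)})$. □

## 5 Comparison with strong robust GCV

We now take $\nu=1$, the loss for which R₁GCV was designed.

**Proposition 5.1** *Under C1–C3, the rate exponent of R₁GCV with fixed $\gamma\in(0,1)$ satisfies*

$$e(\beta)\le\frac{\beta-1}{\min\{\beta,2\}+1+1/r}\le\tilde e_3(\beta)\le e_3(\beta),\qquad1\le\beta\le3.$$

*The last two inequalities are strict for $1<\beta<2$.*

*Proof.* The function $\mu_{12}=n^{-1}\sum\bar\lambda_i^{-1}a_i^2$ is decreasing. By C2, it is of order $n^{-1}\lambda^{-1-1/r}$ for $n^{-1}\le\lambda\le1$.

Put $\beta'=\min\{\beta,2\}$, $s_0=1/(\beta'+1+1/r)$ and $h=n^{-s_0}$. Then $\mu_{12}(h)\approx h^{\beta'}$, and $G(h)\le Ch^{\beta'}$ on bounded subsets of $W_\beta$. Comparing the criterion at $\hat\lambda$ and at $h$, and using Lemma 2.1, we get $\mu_{12}(\hat\lambda)=O_P(h^{\beta'})$. Hence $h/\hat\lambda=O_P(1)$, uniformly on such subsets.

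Lemma 2.2(c) therefore applies for every $s\in(s_0,1/\beta)$, which proves the first inequality. The others follow directly from (4.1) and (4.3). □

It was suggested in [11, Section 4.2] that the parameter targeted by R₁GCV is likely to decay faster for $2\le\beta<3$ than for $\beta=3$. The proof shows that the R₁GCV estimate is at least of order $\ell_3$ throughout $W_2$. By Theorem 4.1, no other weight that is optimal at $\beta=3$ can improve on the exponent $(\beta-1)/(3+1/r)$ in this range.

Table 1 evaluates the formulas for periodic cubic smoothing splines. GCV is optimal at $\beta=2$, so Theorem 4.1 and the remark after Lemma 2.1 show that its exponent is exactly $e_2$.

| Method | $\beta=1.5$ | $\beta=2$ | $\beta=2.5$ | $\beta=3$ |
|---|---|---|---|---|
| Best parameter for each $\beta$ | 0.286 | 0.444 | 0.545 | 0.615 |
| GCV, or (4.2) with $b=2$ | 0.286 | 0.444 | 0.444 | 0.444 |
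| (4.2) with $b=2.5$ | 0.242 | 0.364 | 0.545 | 0.545 |
| (4.2) with $b=3$ | 0.205 | 0.308 | 0.462 | 0.615 |
| Continuous method (4.7), $b=2$ | 0.267 | 0.444 | 0.444 | 0.444 |
| Continuous method (4.7), $b=3$ | 0.185 | 0.308 | 0.462 | 0.615 |
| R₁GCV (upper bound) | 0.182 | 0.308 | 0.462 | 0.615 |

Table 1: Rate exponents for $r=4$ and $\nu=1$. Larger values mean faster convergence.

The largest shortfall of GCV from the optimal exponent is $20/117$, about $0.171$. By Corollary 4.1(b), reweighting can reduce the largest shortfall to $80/1053$, about $0.076$, and no further.

These results concern rates as $n\to\infty$, and they are consistent with the small-sample gains reported in [11]. They do not cover a robustness parameter chosen from the data, since the criterion then no longer has the form (1.3). They do show that, under C1–C3, a robust GCV method can be optimal in the $W$ norm for all $\beta\le3$ only if its weight depends on the data.
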